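# An O(n + k log k) Variable Fixing Algorithm for Local Minimizers of the Separable Indefinite Quadratic Knapsack Problem

Claude

*Autonomous unpublished manuscript*

We study the minimization of a separable quadratic function of $n$ variables subject to bounds and one linear equation, when $k$ diagonal elements of the Hessian are negative. For $k=0$, Davis, Hager, and Hungerford proved that a variable fixing algorithm terminates finitely. Assuming only that an optimal solution exists, we give a variable fixing algorithm that computes an exact local minimizer in $O(n+k\log k)$ arithmetic operations and comparisons. This improves the $O(n\log^2 n)$ bound of Vavasis. The new bound is optimal among deterministic or randomized algorithms that identify the active bounds and that, for a fixed Hessian and fixed constraint coefficients, branch on signs of affine functions of the other data. When the $k$ concave variables have finite bounds, a variant using $O(n\log(k+2))$ operations finds a local minimizer whose value exceeds the global minimum by at most twice the largest gap between a single concave term and its chord.

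Additional Key Words and Phrases: continuous quadratic knapsack, nonconvex programming, variable fixing, local minimizer, linear decision tree

## 1. INTRODUCTION

The *separable indefinite quadratic knapsack problem* is

$$\min_{\mathbf x\in\mathbb R^n}\ q(\mathbf x):=\sum_{i=1}^n\Big(\tfrac12d_ix_i^2-y_ix_i\Big)\quad\text{subject to}\quad \boldsymbol\ell\le\mathbf x\le\mathbf u,\quad \mathbf a^{\mathsf T}\mathbf x=b. \tag{1}$$

Here $\boldsymbol\ell<\mathbf u$, the bounds may be infinite, and the $d_i$ have arbitrary signs. We write $k$ for the number of negative $d_i$, and assume throughout that (1) has an optimal solution. The proofs use only that (1) is feasible and bounded below.

A variable with $a_i=0$ can be optimized by itself. For the others, the substitution $x_i\leftarrow a_ix_i$ preserves the sign of $d_i$ and the quantity $|d_i|(u_i-\ell_i)^2$. We therefore take $\mathbf a=\mathbf 1$.

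Most work on (1) concerns convex objectives. Median search solves such problems in linear time [Brucker 1984; Pardalos and Kovoor 1990; Megiddo and Tamir 1993]. Other approaches include variable fixing [Bitran and Hax 1981; Kiwiel 2008], Newton's method [Cominetti et al. 2014], and dynamic thresholds [Liu et al. 2026]. Theorem 4.3 of [Davis et al. 2016] extends variable fixing from $\mathbf d>\mathbf 0$ to $\mathbf d\ge\mathbf 0$: if an optimal solution exists, their algorithm finds one in finitely many iterations. They also exhibit instances on which it needs order $n^2$ operations.

Without convexity, global minimization is NP-hard [Sahni 1974], but local minimization remains tractable. Moré and Vavasis [1991] find a local minimizer in $O(n\log n)$ operations when every $d_i$ is negative. Vavasis [1992] treats mixed signs in $O(n\log^2n)$ operations, which is the best earlier bound known to us. Two ideas from these papers are used below: the convex variables can be parametrized together, and a local minimizer has at most one concave variable strictly between its bounds. Edirisinghe and Jeong [2016] give a quadratic-time global algorithm for a class of problems whose concave variables have no upper bounds. For compact boxes, they compute a lower bound and a feasible point in linear time [Edirisinghe and Jeong 2017].

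We remove the sign condition from the theorem of Davis, Hager, and Hungerford, using a different fixing rule, and we obtain three results.

- A local minimizer of (1) can be computed in $O(n+k\log k)$ operations, with no nondegeneracy assumption (Theorem 4.1). It is a global minimizer whenever $q$ is convex on the feasible set.
- Randomized linear decision trees need $\Omega(k\log k)$ tests, even to identify the active bounds at a Karush–Kuhn–Tucker (KKT) point (Theorem 3.2). In this model, neither our bound nor the bound of Moré and Vavasis can be improved.
- If the concave variables have finite bounds, then $O(n\log(k+2))$ operations suffice to find a local minimizer with value within $\frac14\max_{d_i<0}|d_i|(u_i-\ell_i)^2$ of the global minimum (Theorem 5.1).

When $k=0$, our method reduces to the classical median search. It stays linear for all $k=O(n/\log n)$.

Section 2 collects the optimality conditions and a root search. The lower bound is proved in Section 3, and the variable fixing algorithm is analyzed in Section 4. Section 5 adds the guarantee on the objective value.

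**Notation.** Operations are exact arithmetic operations and comparisons of real numbers. Logarithms have base 2, and $0\log0=0$. One-sided limits are written $E(\lambda^\pm)$. A property holds *just right of* $\lambda$ if it holds on some nonempty open interval with left endpoint $\lambda$, where $\lambda=-\infty$ is allowed. *Just left* is defined similarly. We put $f_i(t)=\frac12d_it^2-y_it$, $\mathcal C=\{i:d_i\ge0\}$, and $\mathcal N=\{i:d_i<0\}$. Also $s_i=u_i-\ell_i$, $s(\mathcal A)=\sum_{i\in\mathcal A}s_i$, and $\mathbf e_i$ is the $i$th unit vector.

## 2. OVERVIEW OF OPTIMALITY CONDITIONS

A feasible $\mathbf x$ is a KKT point with multiplier $\lambda$ if the numbers $g_i=f_i'(x_i)+\lambda$ satisfy

$$g_i\ge0\ \text{ when } x_i<u_i,\qquad g_i\le0\ \text{ when } x_i>\ell_i. \tag{2}$$

For $i\in\mathcal C$, this says that $x_i$ lies in the set $X_i(\lambda)$ of minimizers of $f_i(t)+\lambda t$ over $[\ell_i,u_i]$. If $d_i>0$, let $x_i(\lambda)$ be the median of $\ell_i$, $(y_i-\lambda)/d_i$, and $u_i$. If $d_i=0$, let $x_i(\lambda)=u_i$ for $\lambda<y_i$ and $x_i(\lambda)=\ell_i$ for $\lambda>y_i$, even when these bounds are infinite. Then

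$$X_i(\lambda)=[x_i(\lambda^+),x_i(\lambda^-)]\cap\mathbb R .$$

Each $x_i(\cdot)$ is nonincreasing and has at most two break points. Away from the break points, define

$$G(\lambda)=\sum_{i\in\mathcal C}x_i(\lambda)-b .$$

This sum never contains both $x_i(\lambda)=+\infty$ and $x_l(\lambda)=-\infty$. Otherwise $y_l<\lambda<y_i$, and $q$ would be unbounded below in the feasible direction $\mathbf e_i-\mathbf e_l$. Thus $G$ is nonincreasing, and between break points it is affine or identically $\pm\infty$.

For $i\in\mathcal N$, define

$$\alpha_i=y_i-d_i\ell_i\ <\ \beta_i=y_i-d_iu_i .$$

Then $g_i=\lambda-\alpha_i$ when $x_i=\ell_i$, and $g_i=\lambda-\beta_i$ when $x_i=u_i$. The following second-order condition allows these quantities to vanish.

**PROPOSITION 2.1.** *Let $\mathbf x$ be a KKT point with multiplier $\lambda$. Put $\sigma=\sum_{i\in\mathcal N}x_i$ and $\mathcal T=\{i\in\mathcal N:g_i=0\}$. Then $\mathbf x$ is a local minimizer if the following hold.*

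1. *There are no distinct $i,l\in\mathcal T$ with $x_i<u_i$ and $x_l>\ell_l$.*
2. *If $j\in\mathcal T$ and $x_j<u_j$, then $G(\lambda+\epsilon)+\sigma+\epsilon/|d_j|\ge0$ for all small $\epsilon>0$.*
3. *If $j\in\mathcal T$ and $x_j>\ell_j$, then $G(\lambda-\epsilon)+\sigma-\epsilon/|d_j|\le0$ for all small $\epsilon>0$.*

PROOF. Let $\mathbf x+\mathbf v$ be feasible, with $\mathbf v$ small. Since $\sum v_i=0$,

$$q(\mathbf x+\mathbf v)-q(\mathbf x)=\sum_i\big(g_iv_i+\tfrac12d_iv_i^2\big).$$

By (2), each $g_iv_i$ is nonnegative. Put $\eta=\sum_{g_i\ne0}|v_i|$. The terms with $g_i\ne0$ contribute at least $c\eta$, where $c>0$ is independent of $\mathbf v$. Only terms in $\mathcal T$ can be negative.

By condition 1, the nonzero $v_i$ with $i\in\mathcal T$ have a common sign. If there are none, we are done. By symmetry, suppose they are positive, and let $\tau$ be their sum. Let $\rho$ be the largest $|d_i|$ among these indices. The terms in $\mathcal T$ contribute at least $-\frac12\rho\tau^2$.

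Let $\mathcal J=\{i\in\mathcal C:g_i=0,\ x_i>\ell_i\}$. Condition 2 gives

$$\sum_{i\in\mathcal C}\big(x_i-x_i(\lambda+\epsilon)\big)\le\epsilon/\rho ,$$

and every summand is nonnegative. For $i\in\mathcal J$ and small $\epsilon$, the summand equals $\epsilon/d_i$ if $d_i>0$, and equals $x_i-\ell_i>0$ if $d_i=0$. Hence $d_i>0$ on $\mathcal J$, and $\sum_{\mathcal J}1/d_i\le1/\rho$.

From $\sum v_i=0$ we obtain $\sum_{\mathcal J}|v_i|\ge\tau-\eta$. The Cauchy–Schwarz inequality yields

$$\sum_{i\in\mathcal J}d_iv_i^2\ge\rho\max(\tau-\eta,0)^2\ge\rho(\tau^2-2\tau\eta).$$

Therefore $q(\mathbf x+\mathbf v)-q(\mathbf x)\ge(c-\rho\tau)\eta\ge0$ for small $\mathbf v$. □

The next lemma is the usual median search. We record it because we need it without monotonicity.

**LEMMA 2.2.** *Let $E$ be a well-defined sum of $O(n)$ functions on $(\lambda_1,\lambda_2)$. Suppose each summand has at most two break points, which divide the interval into pieces where it is affine or identically $\pm\infty$. If $E\le0$ just right of $\lambda_1$ and $E\ge0$ just left of $\lambda_2$, then $O(n)$ operations find $\lambda\in(\lambda_1,\lambda_2)$ with $E\le0$ just left of $\lambda$ and $E\ge0$ just right of $\lambda$.*

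PROOF. Store the summands with no break point in the current interval as a single function. If $m>0$ break points remain, find their median $\mu$ in $O(m)$ operations [Blum et al. 1973]. Compute the one-sided limits and slopes of $E$ at $\mu$ at the same cost.

If $E\le0$ just right of $\mu$, replace $\lambda_1$ by $\mu$. Otherwise, if $E\ge0$ just left of $\mu$, replace $\lambda_2$ by $\mu$. If neither holds, return $\mu$. Each replacement at least halves $m$.

When $m=0$, the sign conditions force $E$ to vanish identically or to be an increasing affine function with a zero in the open interval. Return a zero. □

We use this search to find local minimizers with one interior concave variable. Fix $j\in\mathcal N$, and choose real thresholds $\theta_i\in[\alpha_i,\beta_i]$ for $i\in\mathcal N\setminus\{j\}$. For $\lambda\in(\alpha_j,\beta_j)$, put

$$x_j(\lambda)=\frac{y_j-\lambda}{d_j},\qquad x_i(\lambda)=\begin{cases}u_i,&\lambda<\theta_i,\\ \ell_i,&\lambda>\theta_i,\end{cases}\qquad E(\lambda)=G(\lambda)+\sum_{i\in\mathcal N}x_i(\lambda). \tag{3}$$

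The function $x_j(\cdot)$ increases from $\ell_j$ to $u_j$ with slope $1/|d_j|$.

**LEMMA 2.3.** *Suppose that the step functions in (3) are finite on $(\alpha_j,\beta_j)$. Let $\alpha_j\le\lambda_1<\lambda_2\le\beta_j$, with $E\le0$ just right of $\lambda_1$ and $E\ge0$ just left of $\lambda_2$. Then $O(n)$ operations find $\lambda\in(\lambda_1,\lambda_2)$ such that $\mathbf x(\lambda)$ is a local minimizer with multiplier $\lambda$.*

PROOF. Take $\lambda$ from Lemma 2.2, so that $E(\lambda^-)\le0\le E(\lambda^+)$. The summands of $E$ can only jump downward. Hence none jumps at $\lambda$, and $E(\lambda)=0$. Thus $\mathbf x(\lambda)$ is feasible, and $\lambda\neq\theta_i$ for every $i\in\mathcal N\setminus\{j\}$.

For such an $i$, either $x_i=u_i$ and $\lambda<\beta_i$, or $x_i=\ell_i$ and $\lambda>\alpha_i$. So (2) holds with $\mathcal T=\{j\}$. Conditions 2 and 3 of Proposition 2.1 read $E(\lambda+\epsilon)\ge0$ and $E(\lambda-\epsilon)\le0$, and both hold. □

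## 3. WORST CASE PERFORMANCE OF LINEAR DECISION TREES

Consider the standard quadratic formulation of subset sum (compare [Sahni 1974]):

$$\min\ \tfrac12\sum_{i=1}^kx_i(u_i-x_i)\quad\text{subject to}\quad\mathbf 0\le\mathbf x\le\mathbf u,\quad\sum_{i=1}^kx_i=b. \tag{4}$$

This is (1) with $d_i=-1$ and $y_i=-u_i/2$.

A *linear decision tree* branches three ways at each internal node, according to the sign of an arbitrary real affine function of $(\mathbf u,b)$. Each leaf is labelled by a set of indices. The tree is *correct* on an instance if the label it reaches equals $\{i:x_i=u_i\}$ for some KKT point $\mathbf x$. A *randomized* tree is a discrete probability distribution over trees.

There are only $2^k$ labels, so counting outputs gives no superlinear bound. We show instead that a successful computation must reveal much of the order of the $u_i$.

Given an integer $M\ge5$, a permutation $\pi$, and a set $S\subseteq\{1,\dots,k\}$, let

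$$u_{\pi(r)}=M^{k+1-r},\qquad b=\sum_{i\in S}u_i. \tag{5}$$

We call $r$ the *rank* of $\pi(r)$. These instances resemble the hidden permutation game of [Afshani et al. 2019]. The queries in that game are different, and we do not use its bounds.

**LEMMA 3.1.** *The only KKT point of (4)–(5) is the vector $\mathbf x^S$ that equals $u_i$ on $S$ and $0$ elsewhere.*

PROOF. The objective is nonnegative and vanishes at $\mathbf x^S$, so $\mathbf x^S$ is a KKT point. Let $\mathbf x\ne\mathbf x^S$ be feasible, and let $j$ be the index of smallest rank at which the two differ. By the equality constraint, $|x_j-x_j^S|$ is at most the sum of the $u_i$ of larger rank. This sum is less than $u_j/4$.

Suppose that $j\notin S$. Then $x_j>0$ and $f_j'(x_j)=u_j/2-x_j>u_j/4$. Some $i$ of larger rank has $x_i<x_i^S\le u_i$, and $f_i'(x_i)\le u_i/2\le u_j/10$. Thus $\mathbf e_i-\mathbf e_j$ is a feasible direction with negative derivative. The case $j\in S$ follows by replacing $\mathbf x$ with $\mathbf u-\mathbf x$. □

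**THEOREM 3.2.** *There is a sequence $\delta_k\to0$ with the following property. For every randomized linear decision tree of depth at most $(k\log k)/11$, there is an instance (4)–(5) on which it is correct with probability at most $\delta_k$.*

PROOF. Let $k\geq2$ and $t=\lfloor(k\log k)/11\rfloor$. First fix a deterministic tree of depth at most $t$. Let $\chi$ be the indicator vector of $S$. On (5), a test function has the value

$$c_0+\sum_ic_iu_i+c_*b=c_0+\sum_i(c_i+c_*\chi_i)u_i .$$

The tree is finite. Hence, for all large $M$ and all $(\pi,S)$, each test has the sign of the nonzero coefficient $c_i+c_*\chi_i$ of smallest rank, or the sign of $c_0$ if there is none. Fix such an $M$, and choose $\pi$ and $S$ uniformly and independently.

**Part 1: Many guesses fail at new ranks.** The *guess* of a test with $c_*\ne0$ is the set $T=\{i:c_i+c_*=0\}$. The guess of a leaf is its label. A guess $T$ *errs* at the indices in the symmetric difference $T\triangle S$.

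If the guess of a test errs at $i$, then $c_i+c_*\chi_i\ne0$. So the outcome of the test is determined by $\pi$ and the bits of $\chi$ up to the rank of its first error. A test with $c_*=0$ has an outcome determined by $\pi$ alone.

Let $\nu_r$ be the first node on the computation path that has a guess with no error at ranks below $r$. By the preceding paragraph, the existence and identity of $\nu_r$ depend only on $\pi$ and $\chi_{\pi(1)},\dots,\chi_{\pi(r-1)}$. Call $r$ *bad* if $\nu_r$ does not exist or its guess errs at $\pi(r)$.

Given $\pi$ and the earlier bits, $r$ is bad with probability at least $1/2$. The number of bad ranks therefore stochastically dominates a binomial variable with parameters $k$ and $1/2$. By Hoeffding's inequality [Hoeffding 1963], there are at least $h=\lceil k/4\rceil$ bad ranks, except with probability at most $e^{-k/8}$.

**Part 2: Counting the successful inputs.** We count the pairs $(\pi,S)$ with at least $h$ bad ranks on which the tree is correct. There are at most $3^t$ choices of leaf. The leaf determines the path and, by Lemma 3.1, the set $S$.

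Let $r_1<\dots<r_h$ be the first $h$ bad ranks. There are at most $2^k$ choices for them. The leaf has no error, so every $\nu_r$ exists. The guess $T_p$ of $\nu_{r_p}$ has its first error at rank $r_p$. Thus $\nu_{r_1},\dots,\nu_{r_h}$ are distinct internal nodes that occur in this order on the path. There are at most $2^t$ choices for them.

These choices determine the disjoint sets

$$A_p=(T_p\triangle S)\setminus\bigcup_{p'>p}(T_{p'}\triangle S),\qquad 1\le p\le h .$$

We have $\pi(r_p)\in A_p$, because the later guesses have no error at rank $r_p$. Hence there are at most $\prod_p|A_p|\le2^k$ choices for $\pi(r_1),\dots,\pi(r_h)$, and $(k-h)!$ choices for the rest of $\pi$.

The count is at most $6^t4^k(k-h)!$, out of $2^kk!$ pairs. Now $6^t\le k^{0.235k}$ and $k!/(k-h)!\ge(k/2)^{k/4}$. So the tree is correct with probability at most

$$e^{-k/8}+2^{5k/4}k^{-0.015k}. \tag{6}$$

For a randomized tree, choose $M$ large enough for all its trees outside a set of probability $1/k$. Averaging over $(\pi,S)$ proves the theorem, with $\delta_k$ equal to (6) plus $1/k$. □

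*Remark 3.3.* By truncation and Markov's inequality, an algorithm that is correct with probability at least $2/3$ makes $\Omega(k\log k)$ expected tests on some instance.

The same holds for every $n\ge k$. Add $n-k$ variables in $[0,1]$, each with linear cost coefficient $\sum_{i\le k}u_i$. If one of them is positive, then some original variable is below its upper bound, and an exchange between the two has negative derivative. So the new variables vanish at every KKT point. Since writing the solution takes $\Omega(n)$ operations, the total cost in this model is $\Omega(n+k\log k)$.

## 4. VARIABLE FIXING WHEN SOME DIAGONAL ELEMENTS ARE NEGATIVE

In the convex case, a variable is fixed because its optimal value is known. Here we fix a variable when a local minimizer with that value is sure to remain available.

For $j\in\mathcal N$ and $\sigma\in\mathbb R$, define two tests, each used only when the corresponding bound is finite:

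$$\begin{aligned}\mathrm{Low}_j(\sigma):&\quad G(\alpha_j+\epsilon)+\sigma+\epsilon/|d_j|\ge0\ \text{ for all small }\epsilon>0,\\ \mathrm{Up}_j(\sigma):&\quad G(\beta_j-\epsilon)+\sigma-\epsilon/|d_j|\le0\ \text{ for all small }\epsilon>0.\end{aligned}$$

Each is decided by a one-sided limit and slope of $G$. If a test fails, the opposite strict inequality holds for all small $\epsilon>0$.

Let $\prec_\alpha$ and $\prec_\beta$ order $\mathcal N$ lexicographically by $(\alpha_i,|d_i|,i)$ and by $(\beta_i,-|d_i|,-i)$, respectively. Then

$$\begin{aligned}\mathrm{Low}_j(\sigma),\ \ l\preceq_\alpha j,\ \ \sigma'\ge\sigma\ &\Longrightarrow\ \mathrm{Low}_l(\sigma'),\\ \mathrm{Up}_j(\sigma),\ \ j\preceq_\beta i,\ \ \sigma'\le\sigma\ &\Longrightarrow\ \mathrm{Up}_i(\sigma').\end{aligned} \tag{7}$$

Indeed, if $\alpha_l<\alpha_j$, then $G(\alpha_l+\epsilon)\ge G(\alpha_j^+)\ge-\sigma$. If $\alpha_l=\alpha_j$, then $1/|d_l|\ge1/|d_j|$. The second implication is symmetric.

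Consider a partition $(\mathcal L,\mathcal F,\mathcal U)$ of $\mathcal N$. Variables in $\mathcal L$ are fixed at finite lower bounds, and variables in $\mathcal U$ at finite upper bounds. Those in $\mathcal F$ are undecided and have two finite bounds. The sum of the concave variables then ranges from

$$\underline\sigma=\sum_{\mathcal L\cup\mathcal F}\ell_i+\sum_{\mathcal U}u_i\qquad\text{to}\qquad\overline\sigma=\underline\sigma+s(\mathcal F).$$

The partition is *admissible* if the following conditions hold.

- **(A1)** $\mathcal L$ precedes $\mathcal F$ in $\prec_\alpha$, and $\mathcal F$ precedes $\mathcal U$ in $\prec_\beta$.
- **(A2)** $\alpha_l<\beta_i$ for all $l\in\mathcal L$ and $i\in\mathcal U$.
- **(A3)** $\mathrm{Low}_l(\overline\sigma)$ holds for all $l\in\mathcal L$, and $\mathrm{Up}_i(\underline\sigma)$ holds for all $i\in\mathcal U$.

---

**ALGORITHM 1:** Compute a local minimizer of (1).

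**Step 0.** Apply Lemma 4.4 to obtain an admissible partition, or stop with a local minimizer. If all concave variables have finite bounds, the partition is $(\emptyset,\mathcal N,\emptyset)$.

**Step 1.** If $\mathcal F=\emptyset$, return the point given by Lemma 4.3. Otherwise let $j$ be the $\prec_\alpha$-first element of $\mathcal F$, and put $\mathcal B=\{i\in\mathcal F:j\preceq_\beta i\}$.

**Step 2.** If at least one of the following moves applies, perform any one that does and go to Step 1.

- **(L)** If $\mathrm{Low}_j(\overline\sigma-s_j)$ holds, move $j$ to $\mathcal L$.
- **(U)** If $\mathrm{Up}_j(\underline\sigma+s(\mathcal B))$ holds, move $\mathcal B$ to $\mathcal U$.

**Step 3.** Return the point given by Lemma 2.3 on $(\alpha_j,\beta_j)$, with $\theta_i=\alpha_i$ on $\mathcal L$ and $\theta_i=\beta_i$ elsewhere.

---

**THEOREM 4.1.** *Let $\mathbf d\in\mathbb R^n$ have $k$ negative components, and assume that (1) has an optimal solution. Algorithm 1 returns a local minimizer after at most $k$ moves. It can be implemented with $O(n+k\log k)$ operations.*

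We need three lemmas. They concern the moves, the final solve, and the start.

**LEMMA 4.2.** *Let $(\mathcal L,\mathcal F,\mathcal U)$ be admissible, and partition $\mathcal F$ into $\mathcal A,\mathcal F',\mathcal B$. Suppose that*

1. *$\mathcal A$ precedes $\mathcal F'$ in $\prec_\alpha$, and $\mathcal F'$ precedes $\mathcal B$ in $\prec_\beta$;*
2. *$\alpha_l<\beta_i$ for all $l\in\mathcal A$ and $i\in\mathcal B$;*
3. *$\mathrm{Low}_l(\overline\sigma-s(\mathcal A))$ holds for $l\in\mathcal A$, and $\mathrm{Up}_i(\underline\sigma+s(\mathcal B))$ holds for $i\in\mathcal B$.*

*Then $(\mathcal L\cup\mathcal A,\mathcal F',\mathcal U\cup\mathcal B)$ is admissible.*

PROOF. Condition (A1) is immediate. For $l\in\mathcal L$ and $i\in\mathcal B$ we have $\alpha_l\le\alpha_i<\beta_i$. For $l\in\mathcal A$ and $i\in\mathcal U$ we have $\alpha_l<\beta_l\le\beta_i$. This gives (A2).

The new upper sum is $\overline\sigma-s(\mathcal A)$. If $\mathcal A$ is empty, the tests for $\mathcal L$ are unchanged. Otherwise they follow by (7) from the test for any element of $\mathcal A$. The argument for $\mathcal U$ is the same. □

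**LEMMA 4.3.** *Given an admissible partition with $\mathcal F=\emptyset$, one can compute in $O(n)$ operations a local minimizer with the prescribed concave components, together with its multiplier.*

PROOF. Write $\sigma=\underline\sigma=\overline\sigma$. Put $\alpha=\max_{\mathcal L}\alpha_l$ and $\beta=\min_{\mathcal U}\beta_i$, where an empty maximum is $-\infty$ and an empty minimum is $+\infty$. By (A2), $\alpha<\beta$. We seek a real $\lambda\in[\alpha,\beta]$ with

$$G(\lambda^+)+\sigma\le0\le G(\lambda^-)+\sigma. \tag{8}$$

If $\alpha$ is finite, (A3) gives $G(\alpha^+)+\sigma\ge0$. In the case of equality, $\lambda=\alpha$ satisfies (8). If $\alpha=-\infty$, then $\sigma=\sum_{\mathcal N}u_i$, and feasibility of (1) implies that $G+\sigma\ge0$ for all sufficiently negative arguments. The symmetric statements hold at $\beta$. So either an endpoint satisfies (8), or Lemma 2.2 applied to $-(G+\sigma)$ supplies $\lambda$.

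By (8), the intervals $X_i(\lambda)$, $i\in\mathcal C$, are nonempty and contain points with sum $b-\sigma$. Such points can be chosen greedily in linear time. Since $\alpha\le\lambda\le\beta$, the resulting vector is a KKT point.

Because $\alpha<\beta$, the set $\mathcal T$ of Proposition 2.1 is contained in $\mathcal L$ or in $\mathcal U$. This gives condition 1. Conditions 2 and 3 are instances of (A3). □

**LEMMA 4.4.** *After possibly replacing $\mathbf x$ by $-\mathbf x$, one can find an admissible partition or a local minimizer in $O(n)$ operations.*

PROOF. If every concave variable has finite bounds, take $(\emptyset,\mathcal N,\emptyset)$. Otherwise we may assume that some concave variable has an infinite upper bound. Let $j$ be the $\prec_\alpha$-last such index. Every $i\ne j$ with $d_i\le0$ has a finite lower bound, since otherwise $q$ is unbounded below along $\mathbf e_j-\mathbf e_i$.

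Define $E$ by (3), with $\theta_i=\alpha_i$ for $i\prec_\alpha j$ and $\theta_i=\beta_i$ for $i\succ_\alpha j$. The step functions are finite on $(\alpha_j,\infty)$. For large $\lambda$, every $x_i(\lambda)$ is finite and affine.

We claim that $E\ge0$ for large $\lambda$. If not, then eventually $E<0$ and $E'\le0$. The vector $\mathbf z(\lambda)=\mathbf x(\lambda)-E(\lambda)\mathbf e_j$ is then feasible. For $i\ne j$, either $z_i'=0$ or $f_i'(z_i)=-\lambda$. Since $\sum z_i'=0$,

$$\frac{d}{d\lambda}q(\mathbf z(\lambda))=\big(f_j'(z_j)+\lambda\big)z_j'=E\,(1-|d_j|E')\le E .$$

As $E$ is eventually negative and nonincreasing, $q$ is unbounded below. This contradiction proves the claim.

If $\ell_j=-\infty$, the symmetric argument gives $E\le0$ just right of $-\infty$, and Lemma 2.3 applies. Otherwise take $\mathcal L=\{i:i\preceq_\alpha j\}$, $\mathcal F=\mathcal N\setminus\mathcal L$, and $\mathcal U=\emptyset$. If $\mathrm{Low}_j(\overline\sigma)$ holds, this partition is admissible by (7). If it fails, then $E<0$ just right of $\alpha_j$, and Lemma 2.3 applies again. □

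**Proof of Theorem 4.1.**

**Part 1: Correctness.** By (7) and Lemma 4.2, both moves preserve admissibility. Each removes $j$ from $\mathcal F$, so there are at most $k$ moves. It remains to justify Step 3, where both tests have failed.

By (A1), the step functions (3) take the fixed values on $\mathcal L\cup\mathcal U$ throughout $(\alpha_j,\beta_j)$. Every $i\in\mathcal F\setminus\{j\}$ has $\beta_i>\alpha_i\ge\alpha_j$, so it is at its upper bound just right of $\alpha_j$. Hence

$$E(\alpha_j+\epsilon)=G(\alpha_j+\epsilon)+\overline\sigma-s_j+\epsilon/|d_j|<0 .$$

Every $i\in\mathcal B\setminus\{j\}$ is at its upper bound just left of $\beta_j$. Hence

$$E(\beta_j-\epsilon)\ge G(\beta_j-\epsilon)+\underline\sigma+s(\mathcal B)-\epsilon/|d_j|>0 .$$

Thus Lemma 2.3 applies.

**Part 2: Data structures.** Store $\mathcal F$ in a balanced search tree for each order, with subtree sums of the $s_i$. Finding $j$ and $s(\mathcal B)$ and deleting indices costs $O(k\log(k+2))$ in total. Step 0 and the final solve cost $O(n)$. We show that all decisions in Step 2 together cost $O(n)$.

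Maintain an open interval $I=(\lambda_L,\lambda_R)$, initially $\mathbb R$, whose finite endpoints satisfy

$$\begin{aligned}&\alpha_i\ge\lambda_L\ \text{for all } i\in\mathcal F,\quad\text{or}\quad G(\lambda_L^+)+\underline\sigma>0;\\ &\beta_i\le\lambda_R\ \text{for all } i\in\mathcal F,\quad\text{or}\quad G(\lambda_R^-)+\overline\sigma<0.\end{aligned} \tag{9}$$

Moves preserve (9), since $\mathcal F$ and $[\underline\sigma,\overline\sigma]$ only shrink. Let $m$ be the number of break points of convex variables in $I$, counted with multiplicity. Store the summands of $G$ with no break point in $I$ as a single function. When $m>0$, also store the median $\mu$ of these break points and the limits $G(\mu^\pm)$.

Either test in Step 2 can now be decided in $O(m+1)$ operations. This is clear if its argument, $\alpha_j+\epsilon$ or $\beta_j-\epsilon$, lies in $I$. If the argument lies to the left of $I$, then $\alpha_j<\lambda_L$, so (9) gives $G(\lambda_L^+)+\underline\sigma>0$. The tested sum is at least $\underline\sigma$. Hence a Low test there succeeds and an Up test fails. The right side is symmetric.

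**Part 3: Amortization.** If $m=0$, Step 2 costs $O(1)$. If $m>0$, first check the following sufficient conditions, also in $O(1)$ operations:

$$\begin{aligned}\alpha_j<\mu\ \text{ and }\ G(\mu^-)+\overline\sigma-s_j\ge0\ &\Longrightarrow\ \text{(L) applies},\\ \beta_j>\mu\ \text{ and }\ G(\mu^+)+\underline\sigma+s(\mathcal B)\le0\ &\Longrightarrow\ \text{(U) applies}.\end{aligned} \tag{10}$$

If one holds, make that move. Otherwise decide both tests in $O(m)$ operations. If both fail, the loop ends. If a move is made, the failure of (10) lets us shrink $I$.

- After (L), either $\alpha_j\ge\mu$, or the new upper sum satisfies $G(\mu^-)+\overline\sigma<0$. Set $\lambda_L=\mu$ in the first case, and $\lambda_R=\mu$ otherwise.
- After (U), either $\beta_j\le\mu$, or the new lower sum satisfies $G(\mu^+)+\underline\sigma>0$. Set $\lambda_R=\mu$ in the first case, and $\lambda_L=\mu$ otherwise.

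The remaining indices satisfy $\alpha_i\ge\alpha_j$ after (L) and $\beta_i\le\beta_j$ after (U). So (9) holds in each case. Updating the stored information costs $O(m)$, and $m$ is at least halved. Initially $m\le2n$, so these iterations cost $O(n)$ in total. □

*Remark 4.5.* Fix $\mathbf a$, $\mathbf d$, and the positions of the infinite bounds. Every branch of this implementation is then a sign test of an affine function of $(\mathbf y,\boldsymbol\ell,\mathbf u,b)$, because all slopes depend only on $\mathbf a$ and $\mathbf d$. The active bounds can be reported with $O(n)$ further tests. By Remark 3.3, the operation count is optimal in this class, up to a constant factor, for all $0\le k\le n$.

## 5. ROUNDING THE CONVEX RELAXATION

Algorithm 1 does not control which local minimizer it finds. We now choose the moves by rounding the classical relaxation in which each concave term is replaced by its chord [Falk and Soland 1969].

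**THEOREM 5.1.** *Assume that (1) has an optimal solution with value $q^*$, that $k\ge1$, and that every concave variable has finite bounds. In $O(n\log(k+2))$ operations, one can compute a local minimizer $\mathbf x$ with*

$$q(\mathbf x)\le q^*+\tfrac14\max_{i\in\mathcal N}|d_i|(u_i-\ell_i)^2. \tag{11}$$

PROOF. For $i\in\mathcal N$, put

$$\gamma_i=\frac{\alpha_i+\beta_i}{2},\qquad w_i=\frac{\beta_i-\alpha_i}{2}=\frac{|d_i|s_i}{2}.$$

The chord $\hat f_i(t)=f_i(t)-\frac12|d_i|(t-\ell_i)(u_i-t)$ has slope $-\gamma_i$. Let $\hat f_i=f_i$ on $\mathcal C$, and $\hat q=\sum\hat f_i$. List $\mathcal N$ in a fixed order of nondecreasing $\gamma_i$.

We maintain an admissible partition, a feasible vector $\mathbf z$ that takes the fixed values, and a multiplier $\mu$, with two properties.

- Each $z_i$ with $i\in\mathcal C\cup\mathcal F$ minimizes $\hat f_i(t)+\mu t$ over $[\ell_i,u_i]$.
- In the listed order, $\mathcal F$ consists of variables at lower bounds, then at most one interior variable $j$, then variables at upper bounds.

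If $j$ exists, then $\mu=\gamma_j$. In that case let $r=\min(z_j-\ell_j,u_j-z_j)$, and define

$$\Psi=\hat q(\mathbf z)+rw_j .$$

If there is no interior variable, let $\Psi=\hat q(\mathbf z)=q(\mathbf z)$. We show that $\Psi$ never increases and that it bounds the value of the output.

**Part 1: Initialization.** Start from $(\emptyset,\mathcal N,\emptyset)$. Since $q-\hat q$ is bounded on the box, the convex problem with objective $\hat q$ is bounded below. Solve it by Lemma 4.3. Redistribute among the concave variables with $\gamma_i=\mu$ to obtain the required order. Then $\hat q(\mathbf z)\le q^*$ and $r\le s_j/2$, so $\Psi$ is at most the right side of (11).

**Part 2: Fixing the outer variables.** Let $\mathcal A,\mathcal B\subseteq\mathcal F$ consist of variables at their lower and upper bounds in $\mathbf z$, respectively. For $l\in\mathcal A$ we have $\alpha_l<\gamma_l\le\mu$, and for $i\in\mathcal B$ we have $\mu\le\gamma_i<\beta_i$. Moreover,

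$$G(\alpha_l+\epsilon)\ge G(\mu^-)\ge-\sum_{\mathcal N}z_i\ge-(\overline\sigma-s(\mathcal A)),$$

and symmetrically for $\mathcal B$. So hypotheses 2 and 3 of Lemma 4.2 hold.

If there is no interior variable, fix all of $\mathcal F$ in this way and stop with Lemma 4.3. Its convex components are optimal for the fixed concave components, so its value is at most $q(\mathbf z)=\Psi$.

Otherwise, fix at $z_i$ every $i\in\mathcal F$ with $i\prec_\alpha j$ or $i\succ_\beta j$. To check hypothesis 1, suppose that $z_i=\ell_i$ and $i\succ_\beta j$. Then $\gamma_i\le\gamma_j$ and $\beta_i\ge\beta_j$, so $\alpha_i\le\alpha_j$. Equality forces the two intervals to coincide, and then the two tie rules are opposite. In either case $i\prec_\alpha j$. Thus all variables fixed at lower bounds precede $j$ in $\prec_\alpha$. Symmetrically, all variables fixed at upper bounds follow $j$ in $\prec_\beta$.

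Lemma 4.2 therefore applies. In the remaining set $\mathcal F$, the index $j$ is $\prec_\alpha$-first and $\prec_\beta$-last.

**Part 3: Rounding.** Call a bound of variable $j$ *near* if its distance from $z_j$ is $r$. Associate the test $\mathrm{Low}_j(\overline\sigma-s_j)$ with $\ell_j$, and the test $\mathrm{Up}_j(\underline\sigma+s_j)$ with $u_j$. If a near bound passes its test, fix $j$ there by Lemma 4.2. By symmetry, suppose that this bound is $u_j$.

To restore feasibility, increase the multiplier from $\mu$ and lower the variables in $\mathcal C\cup\mathcal F$, keeping them optimal for the relaxation, until a total of $r$ has been removed. At a tie, lower the convex variables first and then those in $\mathcal F$ in the listed order. All remaining $\gamma_i$ are less than $\beta_j$. The test gives $G(\beta_j^-)+\underline\sigma\le0$ for the new lower sum. So the process ends at a multiplier $\mu'\in[\mu,\beta_j]$, with a vector $\mathbf z'$ of the required form.

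Sum the inequalities $\hat f_i(z_i')+\mu'z_i'\le\hat f_i(z_i)+\mu'z_i$ over $\mathcal C\cup\mathcal F$, and add the change $-\mu r$ in $\hat f_j$. This gives

$$\hat q(\mathbf z')\le\hat q(\mathbf z)+(\mu'-\mu)r .$$

A new interior variable $j'$ has moved by at most $r$ from its upper bound, so $r'\le r$. Also $w_{j'}=\beta_{j'}-\mu'\le\beta_j-\mu'$. Whether or not $j'$ exists,

$$\Psi'\le\hat q(\mathbf z)+(\mu'-\mu)r+(\beta_j-\mu')r=\Psi .$$

Return to Part 2.

**Part 4: Interior termination.** Suppose instead that every near bound fails its test. In (3), take $\theta_i=\alpha_i$ if $z_i=\ell_i$, and $\theta_i=\beta_i$ if $z_i=u_i$. By (A1), the fixed variables keep their values on $(\alpha_j,\beta_j)$. Hence failure of the Low test gives $E<0$ just right of $\alpha_j$, and failure of the Up test gives $E>0$ just left of $\beta_j$.

If both bounds are near, apply Lemma 2.3 on $(\alpha_j,\beta_j)$. If only $u_j$ is near, note that $x_i(\lambda)\le z_i$ for all $i\ne j$ and $\lambda>\mu$. Since $x_j(\mu)$ is the midpoint of $[\ell_j,u_j]$, we get $E(\mu^+)\le x_j(\mu)-z_j<0$. Apply Lemma 2.3 on $(\mu,\beta_j)$. By feasibility, its output has $z_j\le x_j<u_j$. The case where only $\ell_j$ is near is symmetric.

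In every case we obtain a local minimizer $\mathbf x$, with multiplier $\lambda$, such that $|x_j-z_j|\le r$. For $i\ne j$,

$$f_i(x_i)+\lambda x_i\le f_i(z_i)+\lambda z_i .$$

For convex $i$, this follows from $x_i\in X_i(\lambda)$. A concave component differs from $z_i$ only if $\lambda\notin[\alpha_i,\beta_i]$. In that case $f_i(t)+\lambda t$ is monotone on $[\ell_i,u_i]$ and is minimized at $x_i$.

Since $f_j'(x_j)+\lambda=0$, the corresponding difference for $j$ equals $\frac12|d_j|(x_j-z_j)^2$. Summing gives

$$q(\mathbf x)\le q(\mathbf z)+\tfrac12|d_j|r^2=\hat q(\mathbf z)+\tfrac12|d_j|r(s_j-r)+\tfrac12|d_j|r^2=\Psi .$$

This proves (11).

**Part 5: Operation count.** Sort the at most $3k$ numbers $\alpha_i,\beta_i,\gamma_i$, and locate each convex break point among them by binary search. Prefix sums, with infinite terms counted separately, give the one-sided limits and slopes of $G$ at all these numbers. This costs $O(n\log(k+2))$, and each test then costs $O(1)$.

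Keep $\mathcal F$ in balanced trees for the three orders, with subtree sums. The convex components of $\mathbf z$ need not be updated. The components in $\mathcal F$ are represented by the dividing position in the list and the interior value.

In Part 3, let $\tau_i$ be the concave sum after $i$ and all its predecessors in $\mathcal F$ have been lowered. A variable $i$ at its upper bound is lowered completely exactly when $G(\gamma_i^+)+\tau_i\ge0$. This quantity is nonincreasing along the list. One tree search therefore finds the first such variable that is not lowered completely, if there is one. Its value is $\min\{u_i,\ \ell_i-G(\gamma_i^+)-\tau_i\}$.

The variables fixed in Part 2 are read from the ends of the other two orders. Each index is deleted at most once, so the iterations cost $O(k\log(k+2))$. The initial and final solves cost $O(n)$. □

## 6. CONCLUSIONS

Variable fixing extends to an arbitrary diagonal Hessian when the goal is a local minimizer. If (1) has an optimal solution, $O(n+k\log k)$ operations suffice, and this is optimal for algorithms that identify the active bounds by linear tests. If the concave variables have finite bounds, $O(n\log(k+2))$ operations also give the value guarantee (11).

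The lower bound uses data of widely different magnitudes and does not cover nonlinear tests. We do not know whether (11) can be achieved in $O(n+k\log k)$ operations. All results assume exact arithmetic, and we have not tested the algorithms numerically.
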